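\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\fdp}{f_{\mathrm{DP}}}

\title{An Elementary Convergence Proof for Newton Steps\\ on Increasing Convex Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the theorem of Gazzola and Sabat\'e Landman that underlies their adaptive discrepancy principle. The theorem concerns strictly decreasing, convex, differentiable functions on $(0,+\infty)$ that increase pointwise to a finite, strictly decreasing function $f$, negative at infinity. Starting where the first function is nonnegative, and taking one Newton step on each function in turn, one converges monotonically to the zero of $f$. The proof evaluates a single tangent inequality at three points. It uses no uniform convergence, no convergence of derivatives, and no result on the classical Newton method, and it produces the zero of $f$ along the way. The application to Tikhonov regularization is also proved, whenever the noise estimate lies strictly between the least squares residual norm and the norm of the data. There a power series takes the place of the theory of Gauss quadrature.
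\end{abstract}

\noindent\textbf{\textit{Keywords---}} modified Newton method, convex lower bounds, discrepancy principle, Golub--Kahan bidiagonalization.

\section{Introduction}\label{sec:intro}

The setting of this paper is a linear inverse problem
\[
Ax+e=b\,,
\]
with a large ill-conditioned matrix $A\in\R^{m\times n}$ and data $b\in\R^m$ containing unknown noise $e$. Tikhonov regularization approximates $x$ by
\begin{equation}\label{tikh}
x(\alpha)=\arg\min_{x\in\R^n}\ \|Ax-b\|^2+\alpha\|x\|^2=A^T(AA^T+\alpha I)^{-1}b\,,\qquad\alpha>0\,,
\end{equation}
where $\|\cdot\|$ is the 2-norm. Given an estimate $\varepsilon$ of $\|e\|$, the discrepancy principle \cite{Morozov} selects the parameter for which $\|b-Ax(\alpha)\|=\varepsilon$. In the variable $\beta=1/\alpha$, one seeks the zero of
\begin{equation}\label{fdp}
\fdp(\beta)=b^T(I+\beta AA^T)^{-2}b-\varepsilon^2\,.
\end{equation}

Each evaluation of $\fdp$ costs a large linear solve, so it is customary to work with projections onto Krylov subspaces; see the survey \cite{CG}. Gazzola and Sabat\'e Landman \cite{GS} proposed to enlarge the subspace and update the parameter in the same loop (see also \cite{GS2}; all numbering and comparisons below refer to \cite{GS}). Step $k$ of Golub--Kahan bidiagonalization (GKB) supplies a lower bound $L_k$ for $f=\fdp$, and the parameter is updated by
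\begin{equation}\label{newton}
\beta_{k+1}=\beta_k-\frac{L_k(\beta_k)}{L_k'(\beta_k)}\,.
\end{equation}
Their main theorem \cite[Theorem 1]{GS} states the convergence of (\ref{newton}) for a general class of increasing convex lower bounds, and \cite[Corollary 1]{GS} applies it to (\ref{fdp}).

The proof in \cite{GS} has four ingredients: (i) the functions $f$ and $L_k$ have zeros; (ii) the iterates are monotone and bounded; (iii) the gap $f(\beta_k)-L_k(\beta_k)$ tends to zero; (iv) the classical Newton method converges. The last two occupy one sentence there, but they require further argument. Since the points $\beta_k$ move, (iii) calls for locally uniform convergence. Since the function changes at every step, (iv) does not apply to (\ref{newton}) as it stands; see Remark~\ref{rem:slopes}. The direct way to complete this route is to invoke the theorems on locally uniform convergence of convex functions and of their derivatives \cite[Theorems 10.8 and 25.7]{Rock}, which show that the limit is a fixed point of the Newton map of $f$. The corollary further relies on the remainder formula for Gauss quadrature, and on a monotonicity theorem for Gauss rules from \cite{LRW}.

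The aim of this paper is to prove both results without these tools. Step (ii), which is the classical tangent argument, is taken from \cite{GS}. Steps (i), (iii) and (iv) are removed: two more substitutions in the inequality that proves (ii) finish the proof. The point is to evaluate $L_k$ at the \emph{limit} of the iterates. This point does not move, so pointwise convergence suffices.

Some related work should be acknowledged. Bounding the slope of an affine minorant by testing it at a point to the left is a standard device in convex analysis. Aravkin et al.\ \cite[\S2.2]{ABDFR} use it to compare inexact Newton and secant steps. Their convergence theorem requires a prescribed relative accuracy of the lower bound at every step, which is not assumed for (\ref{newton}). The projected Newton method of \cite{CSV} also takes one Newton step per GKB step, but it is a different iteration, whose convergence proof rests on a line search. Finally, Lemma~\ref{lem} below is known \cite{LRW}; it also expresses the growth in norm of conjugate gradient iterates \cite{Steihaug}. Its proof here is a variant of the sign-pattern arguments of Druskin \cite{Druskin} and Frommer \cite{Frommer} for Lanczos matrices.

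Section~\ref{sec:background} introduces the lower bounds for $\fdp$. Section~\ref{sec:main} proves the theorem, independently of Section~\ref{sec:background}, and then applies it to these bounds. Section~\ref{sec:end} concludes.

\section{Background}\label{sec:background}

This section collects what is needed for the application to (\ref{fdp}). It is assumed that $b\neq0$ and that arithmetic is exact.

\subsection{GKB and the projected discrepancy functions}

Let $d$ be the largest dimension attained by the Krylov subspaces
\[
\Kry_k(AA^T,b)=\operatorname{span}\{b,AA^Tb,\dots,(AA^T)^{k-1}b\}\,.
\]
For $k\leq d$, the Lanczos algorithm gives orthonormal bases $U_k=[u_1,\dots,u_k]$ of these spaces, with $u_1=b/\|b\|$. The matrices $T_k=U_k^TAA^TU_k$ are symmetric and tridiagonal, have eigenvalues in $[0,\|A\|^2]$, and are the leading blocks of $T_d$; see \cite{GM}. In the absence of breakdown, $k$ steps of GKB compute $A^TU_k=V_kB_k^T$, where $V_k$ has orthonormal columns and $B_k$ is lower bidiagonal, so that $T_k=B_kB_k^T$.

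Set $T_k=T_d$ for $k>d$. With $e_1$ the first canonical basis vector, the functions used in \cite{GS} are
\begin{equation}\label{G}
\G_k(\beta)=\|b\|^2e_1^T(I+\beta T_k)^{-2}e_1-\varepsilon^2\,.
\end{equation}
Since $AA^TU_d=U_dT_d$ and $b=\|b\|U_de_1$, one has $\G_k=\fdp$ for $k\geq d$.

\subsection{Lower bounds without quadrature}

\begin{lemma}\label{lem}
For every $\beta>0$, $\ \G_1(\beta)\leq\G_2(\beta)\leq\dots\leq\G_d(\beta)=\fdp(\beta)$.
\end{lemma}

\begin{proof}
Let $c=1+\beta\|A\|^2$ and $N_k=I-(I+\beta T_k)/c$ for $k\leq d$. The eigenvalues of $N_k$ lie in $[0,1)$, so its diagonal is nonnegative and
\[
e_1^T(I+\beta T_k)^{-2}e_1=c^{-2}\sum_{j\geq0}(j+1)\,e_1^TN_k^je_1\,.
\]
Write $N_d=(\nu_{i\ell})$. Then $e_1^TN_k^je_1$ is the sum of the products $\nu_{i_0i_1}\cdots\nu_{i_{j-1}i_j}$ over all index sequences in $\{1,\dots,k\}$ with $i_0=i_j=1$. In a nonzero product, consecutive indices differ by at most one, so the sequence passes from $i$ to $i+1$ as often as from $i+1$ to $i$. The product therefore consists of squares and diagonal entries, and is nonnegative. Increasing $k$ only adds such products.
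\end{proof}

\section{Convergence of the adaptive parameter choice}\label{sec:main}

\paragraph{The modified Newton method.}
The following result contains \cite[Theorem 1]{GS}. That statement also assumes that $f$ is convex and differentiable and that $\lim_{\beta\to0}L_k(\beta)>0$ for all $k$; these assumptions are not used here.

\begin{theorem}\label{thm}
Let $L_1\leq L_2\leq\cdots$ be strictly decreasing, convex, differentiable functions on $(0,+\infty)$. Suppose that they converge pointwise to a strictly decreasing function $f:(0,+\infty)\to\R$ with $\lim_{\beta\to+\infty}f(\beta)<0$. If $\beta_1>0$ and $L_1(\beta_1)\geq0$, then the sequence (\ref{newton}) is well defined and nondecreasing, and it converges to the unique zero of $f$.
\end{theorem}

\begin{proof}
By convexity, $L_k'(\beta)\leq L_k(\beta+1)-L_k(\beta)<0$ for all $\beta>0$. Given $\beta_k>0$, put $s_k=-L_k'(\beta_k)>0$. By (\ref{newton}), the tangent to $L_k$ at $\beta_k$ is $y\mapsto s_k(\beta_{k+1}-y)$, so
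\begin{equation}\label{key}
s_k(\beta_{k+1}-y)\leq L_k(y)\leq f(y)\qquad\text{for all }y>0\,.
\end{equation}

If $L_k(\beta_k)\geq0$, then $\beta_{k+1}\geq\beta_k$, and $y=\beta_{k+1}$ gives $0\leq L_k(\beta_{k+1})\leq L_{k+1}(\beta_{k+1})$. By induction, the sequence is well defined and nondecreasing, with $f(\beta_k)\geq L_k(\beta_k)\geq0$. As $f$ is negative near $+\infty$, the sequence has a finite limit $\beta^\ast$.

Next, $y=\beta_1/2$ gives $s_k\,\beta_1/2\leq f(\beta_1/2)$, so the $s_k$ are bounded.

Finally, $y=\beta^\ast\geq\beta_k$ gives
\[
s_k(\beta_{k+1}-\beta^\ast)\leq L_k(\beta^\ast)\leq L_k(\beta_k)=s_k(\beta_{k+1}-\beta_k)\,.
\]
Both ends tend to $0$, hence $f(\beta^\ast)=0$. Being strictly decreasing, $f$ has no other zero.
\end{proof}

\begin{remark}\label{rem:slopes}
Some control of the slopes is needed: facts (i)--(iv) of Section~\ref{sec:intro} do not by themselves identify the limit. Take
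\[
f(\beta)=2-\beta\,,\qquad \beta_k=1-2^{-k}\,,\qquad L_k(\beta)=f(\beta)-4^{-k}\bigl(2+\tanh(c_k(\beta-\beta_k))\bigr)\,.
\]
The value $L_k(\beta_k)\geq1$ does not depend on $c_k$, so one can choose $c_k>0$ with $1+4^{-k}c_k=2^{k+1}L_k(\beta_k)$. Then (\ref{newton}) holds. The $L_k$ are strictly decreasing, and they increase uniformly to $f$ because $4^{-k}<f-L_k<3\cdot4^{-k}$. Each is convex on $[\beta_k,+\infty)$, which is all that step (ii) uses, and the Newton method for $f$ converges in one step. Yet $\beta_k\to1$, while the zero of $f$ is $2$. The only hypothesis of Theorem~\ref{thm} that fails is convexity to the left of $\beta_k$, which enters the proof through $y=\beta_1/2$.
\end{remark}

\begin{remark}
The variant in \cite[Remark 2]{GS}, where the functions satisfy the hypotheses on all of $\R$ and $\beta_1$ is arbitrary, also follows. There (\ref{key}) holds for all real $y$, so $L_2(\beta_2)\geq L_1(\beta_2)\geq0$. After a translation making $\beta_2$ positive, Theorem~\ref{thm} applies from $k=2$ on.
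\end{remark}

\paragraph{The discrepancy principle.}
Assume that
\begin{equation}\label{noise}
\min_{x\in\R^n}\|Ax-b\|<\varepsilon<\|b\|\,.
\end{equation}
This covers the conditions imposed in \cite[(23)]{GS}, which correspond to the case where the minimum is zero. Note that (\ref{noise}) forces $A^Tb\neq0$. Diagonalizing $T_k$ in (\ref{G}) gives
\[
\G_k(\beta)=\sum_i\frac{w_i}{(1+\beta\theta_i)^2}-\varepsilon^2\,,\qquad w_i,\theta_i\geq0\,,\qquad\sum_iw_i\theta_i=\|b\|^2e_1^TT_ke_1=\|A^Tb\|^2>0\,.
\]
Hence every $\G_k$, including $\G_d=\fdp$, is strictly decreasing, convex and differentiable on $(0,+\infty)$. By Lemma~\ref{lem}, the $\G_k$ increase to $\fdp$. As $\beta\to+\infty$, the vector $(I+\beta AA^T)^{-1}b$ tends to the orthogonal projection of $b$ onto the null space of $A^T$. The norm of this projection is $\min_x\|Ax-b\|$, so the limit of $\fdp$ is negative. Theorem~\ref{thm} therefore applies with $L_k=\G_k$, and yields \cite[Corollary 1]{GS}.

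\begin{corollary}\label{cor}
Assume (\ref{noise}), and let $\beta_1>0$ satisfy $\G_1(\beta_1)\geq0$. Then the iterates $\beta_{k+1}=\beta_k-\G_k(\beta_k)/\G_k'(\beta_k)$ are nondecreasing and converge to the unique positive zero $\beta^\ast$ of $\fdp$.
\end{corollary}

\begin{remark}
In \cite{GS}, $\G_k$ is identified with $\fdp$ from $k=\min\{m,n\}$ on, whereas $d$ can be $n+1$ when $m>n$. Corollary~\ref{cor} holds with either convention, since switching to $\fdp$ at any index preserves the hypotheses of Theorem~\ref{thm}.
\end{remark}

\begin{remark}
Under the assumptions of Corollary~\ref{cor}, the projected solutions converge too. Let $x_k(\alpha)$ minimize the functional in (\ref{tikh}) over $\Kry_k(A^TA,A^Tb)=A^T\Kry_k(AA^T,b)$. For $k\geq d$ the space $\Kry_k(AA^T,b)$ is invariant under $AA^T$, so it contains $(AA^T+\alpha I)^{-1}b$, and thus $x_k(\alpha)=x(\alpha)$. By continuity of $x(\cdot)$, $x_k(1/\beta_{k+1})\to x(1/\beta^\ast)$.
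\end{remark}

\section{Conclusions}\label{sec:end}

The convergence theorem of \cite{GS} follows from the tangent inequality (\ref{key}). At the next iterate it gives monotonicity, at a point left of the initial guess it bounds the slopes, and at the limit it shows that $f$ vanishes. The application to the discrepancy principle, under (\ref{noise}), needs only the Lanczos tridiagonalization and a power series. The other parameter choice rules considered in \cite{GS} need not give nested convex lower bounds, and their convergence is not addressed here.

\end{document}
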